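# MINIMAX ESTIMATION OF THE OUTCOME SCALE IN PANELS WITH INDIVIDUAL-SPECIFIC ERROR DISTRIBUTIONS, UNDER OVERLAP AND SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Error components models usually assume that the analyst knows the scale on which the components add and that all individuals have the same error distribution. This paper drops both assumptions. An unknown increasing function of the outcome equals a permanent component plus an error. Each individual's errors in two periods are independent draws from an unknown distribution specific to that individual. This distribution may be related to the permanent component, subject to an overlap condition with exponent $\alpha\in[0,1)$. No regressors are needed.

The ranks in the two periods identify the scale, up to origin and unit, if the characteristic function of the differenced error decays fast enough. The decay threshold is sharp. When $\alpha=0$, it suffices that the differenced error has an infinitely differentiable density. Over sufficiently large classes in which the integrated tail of the characteristic function beyond $\xi$ is at most $\exp(-\xi^\gamma)$, $0<\gamma<1$, the minimax rate on bounded parts of the scale is exactly $(\log\log n)/(\log n)^{1-\alpha}$. A rank estimator that uses no bandwidth attains this rate with two periods. No number of additional periods improves the rate over these classes.

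JEL Classification: C13, C14, C23

## 1. Introduction

Studies of earnings dynamics commonly write the logarithm of earnings as the sum of a permanent and a transitory component. Horowitz and Markatou (1996) showed that the distributions of both components can be estimated from two periods without parametric assumptions. They found that changes in log earnings have thick tails and that assuming normality overstates mobility.

Their analysis retains two strong assumptions. The components must add on the logarithmic scale, and everyone must have the same transitory distribution. Failure of either assumption can itself produce thick tails. There is evidence that earnings risk differs across individuals (Chamberlain and Hirano 1999; Meghir and Pistaferri 2004). For outcomes such as test scores there is no agreed scale at all, and conclusions depend on which one is chosen (Bond and Lang 2013).

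This paper shows that the scale can be recovered from ranks in two periods even when each individual has a different, unknown error distribution. These distributions need not belong to any finite-dimensional family, and they may be related to the permanent component. Three conditions are required:

- An individual's two errors are independent draws from that individual's distribution.
- Individuals with a given error distribution are spread over all levels of the permanent component. This overlap is measured by an exponent $\alpha<1$.
- The differenced error has a sufficiently smooth distribution.

Under the first two conditions, I find the sharp threshold for the amount of smoothness that guarantees identification. I also give an estimator that uses no information about the degree of overlap or smoothness.

The estimator converges slowly. With normal, Student or logistic errors, for example, its error on bounded parts of the scale is $O_p[(\log\log n)/(\log n)^{1-\alpha}]$, where $n$ is the number of individuals. Over smoothness classes containing these distributions, no estimator has a better rate, even if every individual is observed forever.

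Earlier work obtains the scale from other sources. The literature on repeated measurements takes it as known (Kotlarski 1967; Li and Vuong 1998; Capitao-Miniconi, Gassiat and Lehéricy 2024). Horowitz (1996) and Chiappori, Komunjer and Kristensen (2015) estimate it using a continuous regressor. Botosaru, Muris and Pendakur (2021) identify it from two periods with very general errors, and their nonparametric result uses a regressor whose change has a positive density on the real line. Hu and Schennach (2008) and Evdokimov (2011) identify nonlinear models from three measurements.

The closest formulation is that of Eckert, Carroll and Wang (1997). They use replicates to select a transformation that makes individual means and standard deviations uncorrelated, or that makes the errors fit a prescribed distribution. Neither criterion is valid under the heterogeneity allowed here. Gresele et al. (2019) study two noisy nonlinear views of a latent vector. They identify the views up to coordinatewise transformations, which is the ambiguity at issue here, and they remove it using infinitely many views.

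The main technical problem is that a wrong scale looks like heterogeneity related to the level of the outcome. The solution is to alternate shifts along two candidate scales until a short interval has been greatly compressed. Constructions of this kind are familiar in one-dimensional dynamics (Navas 2011). The general idea that fine-scale behavior reveals a deformation appears in Clerc and Mallat (2003). The inequality that controls each shift, and its iteration, have counterparts in differential privacy (Dwork and Roth 2014). The lower bounds combine Le Cam's two-point method (Tsybakov 2009) with Möbius maps, which McCullagh (1996) used to study the Cauchy family.

Section 2 describes the model and gives an example. Section 3 defines the estimator and states the results. Section 4 concludes, and the appendix contains the proofs.

## 2. The Model and an Example

### a. The Model

The data are independent and identically distributed across individuals and satisfy

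$$\Lambda_t(Y_{jt})=U_j+\varepsilon_{jt};\qquad j=1,\dots,n;\quad t=1,\dots,T, \tag{2.1}$$

where $T\ge2$. Only $Y_{jt}$ is observed. Each $\Lambda_t$ is an unknown, continuous, strictly increasing map from an open interval onto $\mathbb R$. Individual $j$ has an unobserved type $W_j$, which determines the distribution of that individual's errors. The type may be the error distribution itself, and it need not be independent of $U_j$.

Common time effects are absorbed by $\Lambda_t$, and time-invariant regressors by $(U,W)$. If (2.1) also contains a term $\beta'X_{jt}$ with discrete regressors, the results can be applied conditionally on one path of the regressors.

Drop the subscript $j$, and write $\nu_t=U+\varepsilon_t$ and $\eta=\varepsilon_2-\varepsilon_1$. Under the assumptions of Section 3b, $\nu_1$ and $\nu_2$ have the same positive density. Let $\lambda$ be their quantile function and $F_t$ the distribution function of $Y_t$. Then

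$$\Lambda_t=\lambda\circ F_t,\qquad t=1,2.$$

I call $\lambda$ the *scale*, since it converts ranks into the units in which the components add. Its origin and unit are arbitrary and are fixed by

$$\lambda(1/4)=0,\qquad \lambda(3/4)=1. \tag{2.2}$$

Let $\mathcal L$ be the set of increasing homeomorphisms from $(0,1)$ onto $\mathbb R$ that satisfy (2.2). For $\ell\in\mathcal L$ and an integer $R\ge1$, define

$$\|\ell-\lambda\|_R=\sup\{|\ell(r)-\lambda(r)|:\ |\lambda(r)|\le R\}.$$

### b. An Example

Suppose that $U,\varepsilon_1,\varepsilon_2$ are independent normal variables, the errors are identically distributed, and the analyst works with $Y_t=\exp(\nu_t)$. Put $\bar\nu=(\nu_1+\nu_2)/2$. Then

$$Y_2-Y_1=2e^{\bar\nu}\sinh(\eta/2),$$

and the two random factors are independent. The change in $Y$ is symmetric, and its kurtosis exceeds $3\exp[4\,\mathrm{Var}(\bar\nu)]$. A normal probability plot will show thick tails although both components are normal.

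Now suppose that the scale is correct and $\varepsilon_t=\sigma(W)e_t$, with independent standard normal $e_t$. The change in the outcome is again symmetric and thick-tailed. If $\sigma(W)$ is correlated with $U$, its dispersion also varies with the level of the outcome, as it did in the first case.

The resemblance is general. A smooth change of scale $H$ turns $U+\varepsilon_t$ into approximately $H(U)+H'(U)\varepsilon_t$ when the errors are small. This again has the form (2.1) with heterogeneous errors. The relation between level and dispersion therefore cannot be used to select the scale.

## 3. A Rank Estimator of the Scale

### a. Motivation

Let $C(r,r')=P[\nu_1\le\lambda(r),\,\nu_2\le\lambda(r')]$ be the copula of $(Y_1,Y_2)$. Let $\mathcal B$ be the set of signed measures on $(0,1)$ with total variation at most one. For $\mu\in\mathcal B$, put

$$Q(\mu)=\iint C(r,r')\,d\mu(r)\,d\mu(r'),\qquad \varphi_\mu(x)=\mu\{r:\lambda(r)\ge x\}.$$

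If the errors are conditionally independent and identically distributed, then

$$Q(\mu)=E[\varphi_\mu(\nu_1)\varphi_\mu(\nu_2)]=E\big\{E[\varphi_\mu(\nu_1)\mid U,W]^2\big\}. \tag{3.1}$$

This representation has three consequences. First, $Q(\mu)$ is at least the squared mean of $\varphi_\mu(\nu_1)$. Second, $Q(\mu)$ is very small if $\varphi_\mu$ contains only high frequencies and the errors are smooth. Third, translating $\varphi_\mu$ is equivalent to translating $U$. Because the integrand in (3.1) is nonnegative, overlap then limits the *proportional* change in $Q$, even when $Q$ is tiny.

The third property cannot hold for two different scales if the errors are smooth enough. By alternating translations along the two scales, one can stretch a high-frequency function into a function with a substantial mean. The number of translations needed is too small to account for the resulting increase in $Q$.

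This suggests choosing the scale along which $Q$ is least sensitive to translation. For $\ell\in\mathcal L$, let $\mu_{\ell,a}$ be the image of $\mu$ under the map $r\mapsto\ell^{-1}[\ell(r)+a]$. Let $r_{jt}$ be the rank of $Y_{jt}$ in period $t$, divided by $n$. Define

$$C_n(r,r')=n^{-1}\sum_{j=1}^n 1(r_{j1}\le r,\ r_{j2}\le r'),\qquad Q_n(\mu)=\max\Big\{0,\iint C_n\,d\mu\,d\mu\Big\}.$$

With $\delta_n=n^{-1/3}$, set

$$J_n(\ell)=\sup_{\mu\in\mathcal B,\ |a|\le1}\ \log\frac{Q_n(\mu_{\ell,a})+\delta_n}{Q_n(\mu)+\delta_n}. \tag{3.2}$$

The estimator is any $\lambda_n\in\mathcal L$ such that

$$J_n(\lambda_n)\le\inf_{\ell\in\mathcal L}J_n(\ell)+1. \tag{3.3}$$

One solution is fixed for each of the finitely many configurations of ranks, so $\lambda_n$ is measurable.

### b. Identification

The following assumptions are stated in the units fixed by (2.2).

**A1.** $W$ takes values in a standard Borel space. Conditional on $(U,W)$, the errors $\varepsilon_1$ and $\varepsilon_2$ are independent and have a common distribution $P_W$ that depends only on $W$.

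**A2.** Conditional on $W$, $U$ has a positive density $g(\cdot\mid W)$ on $\mathbb R$. There are $L>0$ and $\alpha\in[0,1]$ such that, for all $|a|\le1$ and $v\ge1$,

$$P\left[\log\frac{g(U\mid W)}{g(U+a\mid W)}>Lv^\alpha\right]\le e^{-v}.$$

A1 imposes no symmetry or moment conditions, and characteristic functions may have zeros. It also permits some serial correlation. For example, the errors may contain an independent stationary Gaussian AR(1) component with a nonnegative coefficient. Over two periods such a component is a common term plus independent terms, and the common term can be included in $W$.

A2 is the overlap condition. Suppose that $U=b(W)+\sigma_U(W)U_0$, where $U_0$ is independent of $W$, $b$ is arbitrary, and $\sigma_U$ is bounded away from zero. Then A2 holds with $\alpha=0$ if $U_0$ is logistic, Laplace or Student, and with $\alpha=1/2$ if $U_0$ is normal. Some such condition is necessary. If A1 holds on one scale, it holds on every scale with the type redefined as $(U,W)$.

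Let $h_W$ be the characteristic function of $P_W$. The characteristic function of $\eta$ is $h_\eta=E|h_W|^2\ge0$. Define

$$\rho(\xi)=\int_{|\tau|>\xi}h_\eta(\tau)\,d\tau$$

and, when $\alpha<1$, the smoothness index

$$s=\limsup_{\xi\to\infty}\frac{\{\log^+[1/\rho(\xi)]\}^{1-\alpha}}{\log\xi}\in[0,\infty].$$

Throughout, $K$ denotes an absolute constant whose value may change from one use to the next.

**Theorem 1:** *(a) Let two models satisfy A1 and A2 with the same $L$ and $\alpha<1$, and let them have the same copula. Let $\lambda$ and $\ell$ be their scales, and let $s$ be the smoothness index of the first. Then, for every $R$,*

$$\min\{1/4,\ \|\ell-\lambda\|_R\}\le KR^2(1+L)/s.$$

*In particular, $\ell=\lambda$ if $s=\infty$.*

*(b) For each $\alpha<1$, there are $L_0$ and $c>0$ with the following property. For every finite $s_0\ge1$, there are two models that satisfy A1 and A2 with $L=L_0$, have smoothness indices at least $s_0$, and generate the same distribution of the data for every $T$. Their scales differ by at least $c/s_0$ somewhere in $[1/4,3/4]$.*

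*(c) Let $\alpha=1$ and $0<\gamma<1$. There are two models with different scales that satisfy A1 and A2, have $\rho(\xi)\le\exp(-\xi^\gamma)$ for all large $\xi$, and generate the same distribution of the data for every $T$.*

Part (a) places no smoothness requirement on the competing model. Part (b) shows that no finite index guarantees identification and that the order $1/s$ is correct. Part (c) shows that the condition $\alpha<1$ cannot be dropped, even for very smooth errors.

When $\alpha=0$, the scale is identified whenever $\eta$ has an infinitely differentiable density. Because $h_\eta\ge0$, such a density is proportional to the characteristic function of the finite measure $h_\eta(\tau)d\tau$. That measure therefore has moments of all orders, so $s=\infty$. Smoothness of the errors, which makes deconvolution difficult, is what identifies the scale here.

### c. Rates of Convergence

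The next theorem gives a finite-sample bound. Define

$$\mathcal C_n=\{\ell\in\mathcal L:\ J_n(\ell)\le L(\log n)^\alpha+4\}.$$

**Theorem 2:** *Let A1 and A2 hold, and let $n$ exceed an absolute constant. With probability at least $1-2n^{-2}$, both of the following hold.*

*(a) $\mathcal C_n$ contains $\lambda$ and $\lambda_n$.*

*(b) For every $\ell\in\mathcal C_n$, every $R$, and every $\xi\ge2$ such that $\rho(\xi)\le1/n$,*

$$\min\{1/4,\ \|\ell-\lambda\|_R\}\le KR^2(1+L)\frac{\log\xi}{(\log n)^{1-\alpha}}.$$

If $L$ and $\alpha$ are specified, $\mathcal C_n$ is a confidence set whose coverage requires no smoothness. The estimator $\lambda_n$ does not use $L$, $\alpha$ or $\rho$.

To discuss optimality, fix $\alpha<1$ and $\xi_0\ge3$. Let $\Psi$ be a positive, continuous function on $[\xi_0,\infty)$ such that $\Psi(\xi)^{1-\alpha}/\log\xi$ is nondecreasing.

**A3.** $\rho(\xi)\le e^{-\Psi(\xi)}$ for all $\xi\ge\xi_0$.

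Let $\mathcal M$ be the class of models that satisfy A1–A3 with given $(\alpha,L,\Psi,\xi_0)$. For large $n$, define $\xi_n$ and $\Delta_n$ by

$$\Psi(\xi_n)=\log n,\qquad \Delta_n=\frac{\log\xi_n}{(\log n)^{1-\alpha}}. \tag{3.4}$$

Let $F_{nt}$ be the empirical distribution function of the outcomes in period $t$.

**Corollary 1:** *Suppose that $\Delta_n\to0$. For each $R$ and uniformly over $\mathcal M$, $\|\lambda_n-\lambda\|_R=O_p(\Delta_n)$ and*

$$\sup_{y:\,|\Lambda_t(y)|\le R}\big|\lambda_n[F_{nt}(y)]-\Lambda_t(y)\big|=O_p(\Delta_n),\qquad t=1,2.$$

The rate for the scale cannot be improved.

**Theorem 3:** *Let $\alpha<1$, and suppose that $\Psi(\xi)\le\xi^\gamma$ on $[\xi_0,\infty)$ for some $\gamma\in(0,1)$. Let $L$ and $\xi_0$ exceed constants that depend only on $\alpha$ and $\gamma$. Then there is a $c>0$ such that, for any sequence of finite or infinite panel lengths,*

$$\liminf_{n\to\infty}\ \inf_{\tilde\lambda}\ \sup_{\mathcal M}\ P\big(\|\tilde\lambda-\lambda\|_1\ge c\Delta_n\big)\ge\tfrac12.$$

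*The infimum is over all estimators, whether or not they are based on ranks. The bound remains true if the errors in all periods are required to be conditionally independent and identically distributed.*

Three cases are shown below.

| Bound on $\rho(\xi)$ | Order of $\Delta_n$ |
|---|---|
| $\exp(-\xi^\gamma)$, $0<\gamma<1$ | $(\log\log n)/(\log n)^{1-\alpha}$ |
| $\exp[-c(\log\xi)^p]$, $p>1/(1-\alpha)$ | $(\log n)^{1/p-(1-\alpha)}$ |
| $\exp[-(s_0\log\xi)^{1/(1-\alpha)}]$ | $1/s_0$ (no convergence) |

For large enough $\xi_0$, the first case includes normal, Cauchy, Student and logistic errors. It also includes normal errors whose individual variances have an inverse gamma distribution. Normal errors with lognormal variances belong to the second case with $p=2$, provided that $\alpha<1/2$.

The lower bound does not depend on extreme heterogeneity. The models in its proof have two-dimensional types. When $\Delta_n\to0$, they approach a model in which everyone has the same normal error distribution.

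### d. Error Distributions and First Passage Times

Under A1 and A2 with $\alpha<1$ and $s=\infty$, the copula determines $\lambda$ and hence the joint distribution of $(\nu_1,\nu_2)$. In particular, ranks alone determine whether $\eta$ is normal. Thus thick tails caused by a wrong scale can be distinguished from thick tails on the correct scale.

Suppose in addition, as Horowitz and Markatou do, that there is only one type and that the errors in all periods are independent with a common positive characteristic function $h_\varepsilon$. Their formulas $h_\varepsilon=h_\eta^{1/2}$ and $h_U=h_\nu/h_\varepsilon$ then give the distributions of both components. If $F_\varepsilon$ is the error distribution function, then for any horizon $k$,

$$P[F_t(Y_t)\le r_t,\ t=1,\dots,k]=E\prod_{t=1}^kF_\varepsilon[\lambda(r_t)-U].$$

In this special case, ranks in two periods identify the distribution of the first passage time over any sequence of rank thresholds. I make no such claim when there is more than one type.

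## 4. Conclusions

Under conditional independence, overlap and sufficient smoothness, two periods of ranks determine the scale of an error components model even though error distributions differ across individuals. The smoothness threshold is sharp. Over the classes in Theorem 3 for which $\Delta_n\to0$, a single estimator attains the minimax rate, and longer panels do not improve that rate.

Several questions remain open. The upper bound applies to smaller classes, such as those with a single type or with $\Psi(\xi)$ proportional to $\xi^2$, but I have not shown that it is optimal for them. I have also not studied how to compute (3.3) or how it performs in samples of practical size.

## APPENDIX: PROOFS OF THEOREMS

### A.1 Upper Bounds

Assume A1 and A2 throughout this part. For $\delta>0$, define

$$J^\delta(\ell)=\sup_{\mu\in\mathcal B,\ |a|\le1}\log\frac{Q(\mu_{\ell,a})+\delta}{Q(\mu)+\delta}.$$

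This criterion depends on the model only through its copula. Lemma 1 bounds it at the true scale. Lemmas 2 and 3 show that it cannot also be small at a distant scale.

**Lemma 1:** *If $v=\log(1/\delta)\ge1$, then $J^\delta(\lambda)\le Lv^\alpha+\log2$.*

*Proof:* Let $q(u,w)$ be measurable with values in $[0,1]$, and let $|a|\le1$. Write

$$Eq(U+a,W)=E\int q(u+a,W)\,g(u\mid W)\,du.$$

The set on which $g(u\mid W)\le e^{Lv^\alpha}g(u+a\mid W)$ contributes at most $e^{Lv^\alpha}Eq(U,W)$. By A2, its complement contributes at most $\delta$. Hence

$$Eq(U+a,W)+\delta\le2e^{Lv^\alpha}[Eq(U,W)+\delta]. \tag{A.1}$$

Take $q(u,w)=[\int\varphi_\mu(u+x)\,dP_w(x)]^2$. The function associated with $\mu_{\lambda,a}$ is $\varphi_\mu(\cdot-a)$. By (3.1), $Q(\mu)=Eq(U,W)$ and $Q(\mu_{\lambda,a})=Eq(U-a,W)$. The result follows from (A.1). Q.E.D.

Fix $\ell\in\mathcal L$ and put $H=\ell\circ\lambda^{-1}$. This is an increasing homeomorphism of $\mathbb R$ that fixes 0 and 1. A *move* is a map of either of the forms

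$$x\mapsto x+a,\qquad x\mapsto H^{-1}[H(x)+a],\qquad |a|\le1.$$

The inverse of a move is a move. Write $|I|$ for the length of an interval $I$.

**Lemma 2:** *Suppose that $\Delta=\min\{1/4,\|\ell-\lambda\|_R\}>0$, and put $\theta=\Delta/(R+2)$. Let $I\subset[-R-1,R+1]$ be an interval of the form $(x,x']$ with $|I|\le\theta/24$. Some composition of at most $4R+4$ moves maps $I$ onto an interval in $[-R,R]$ of length at most $(1-\theta/2)|I|$.*

*Proof:* By continuity, there is an $x_0\in[-R,R]$ with $|H(x_0)-x_0|=\Delta$. Choose $x_1\in\{0,1\}$ with $|x_1-x_0|\ge1/2$. The interval between $x_0$ and $x_1$ has length at most $R+1$, and $H$ changes its length by exactly $\Delta$. The length of $[0,1]$ is unchanged by $H$.

Label these two intervals $A$ and $B$ so that the average slopes $\sigma_A=|H(A)|/|A|$ and $\sigma_B=|H(B)|/|B|$ satisfy $\sigma_A<\sigma_B$. Then

$$\sigma_A\le1,\qquad \sigma_A/\sigma_B\le1-\theta.$$

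Each of $A$, $B$, $H(A)$ and $H(B)$ lies in $[-R-1,R+1]$ and has length at least $1/4$.

Let $d=|I|$. The interval $A$ contains at least $(1-4d)|A|/d$ disjoint translates of $I$. Their images under $H$ are disjoint subsets of $H(A)$. One translate $I'$ therefore satisfies

$$d':=|H(I')|\le\frac{\sigma_Ad}{1-4d}\le2d.$$

Similarly, $H(B)$ contains at least $(1-8d)|H(B)|/d'$ disjoint translates of $H(I')$. The preimage $I''\subset B$ of one of them satisfies

$$|I''|\le\frac{d'}{\sigma_B(1-8d)}\le\frac{(1-\theta)d}{1-12d}\le\frac{(1-\theta)d}{1-\theta/2}\le(1-\theta/2)d.$$

Each of the two translations has size at most $2R+2$ and can be divided into $2R+2$ moves. Q.E.D.

**Lemma 3:** *Let $\bar J=\max\{1,J^\delta(\lambda),J^\delta(\ell)\}$. For every $\xi\ge2$ with $\rho(\xi)<\infty$,*

$$\min\{1/4,\|\ell-\lambda\|_R\}\ \log\frac1{\rho(\xi)+\delta}\le KR^2\bar J\log\xi.$$

*Proof:* Define $\Delta$ and $\theta$ as in Lemma 2. There is nothing to prove if $\Delta=0$.

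*Step 1: compressing an interval.* Partition $(0,1]$ into $\lceil24/\theta\rceil$ intervals of equal length $d$, so that $\theta/48\le d\le\theta/24$. By (2.2), one of them, $I_0$, has $P(\nu_1\in I_0)\ge d/2$. Apply Lemma 2 a total of

$$N=\lceil2\theta^{-1}\log(2\xi)\rceil$$

times. This gives a composition $\Pi$ of at most $(4R+4)N$ moves such that $I=\Pi(I_0)$ has length at most $d/(2\xi)$.

*Step 2: a high-frequency function.* Let $k(x)=(\cos x-\cos2x)/(\pi x^2)$ be the de la Vallée Poussin kernel. It satisfies $|k|\le1/2$ and $\int|k|\le3$. Its Fourier transform takes values in $[0,1]$ and equals 1 on $[-1,1]$. Put $k_\xi(x)=\xi k(\xi x)$ and

$$\varphi=(1_I-1_I*k_\xi)/8.$$

This function is left-continuous, vanishes at infinity, and has total variation at most $(2+6)/8=1$. Hence $\varphi=\varphi_\mu$ for some $\mu\in\mathcal B$. Its Fourier transform vanishes on $[-\xi,\xi]$, and $\int\varphi^2\le|I|\le1$.

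Since $\rho(\xi)<\infty$, $P_w$ has a square-integrable density for almost every $w$. Parseval's identity and the Cauchy–Schwarz inequality give, for every $u$,

$$\Big[\int\varphi(u+x)\,dP_w(x)\Big]^2\le\int_{|\tau|>\xi}|h_w(\tau)|^2\,d\tau.$$

By (3.1),

$$Q(\mu)\le\rho(\xi). \tag{A.2}$$

*Step 3: stretching the function.* Let $\mu'$ be the image of $\mu$ under $\lambda^{-1}\circ\Pi^{-1}\circ\lambda$. Then $\varphi_{\mu'}=\varphi\circ\Pi$. Because $|1_I*k_\xi|\le\xi|I|/2\le d/4$,

$$E\varphi[\Pi(\nu_1)]\ge[P(\nu_1\in I_0)-d/4]/8\ge d/32.$$

By (3.1) and Jensen's inequality,

$$Q(\mu')\ge(d/32)^2\ge(\theta/1536)^2. \tag{A.3}$$

*Step 4: comparison.* The measure $\mu'$ is obtained from $\mu$ by at most $(4R+4)N$ operations of the form $\mu\mapsto\mu_{\lambda,a}$ or $\mu\mapsto\mu_{\ell,a}$, with $|a|\le1$. Each operation preserves $\mathcal B$ and multiplies $Q+\delta$ by at most $e^{\bar J}$. Thus (A.2) and (A.3) imply

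$$\log\frac1{\rho(\xi)+\delta}\le(4R+4)N\bar J+2\log\frac{1536}\theta\le\frac{KR\bar J\log\xi}{\theta}.$$

Substituting $\theta=\Delta/(R+2)$ completes the proof. Q.E.D.

**Proof of Theorem 1(a):** Assume that $s>0$, and let $0<s'<s$. Put $v=(s'\log\xi)^{1/(1-\alpha)}$ and $\delta=e^{-v}$. There are arbitrarily large $\xi$ with $\rho(\xi)\le\delta$. Choose one with $\xi\ge2$ and $v\ge2$.

The two models have the same criterion $J^\delta$. Applying Lemma 1 to each gives $\bar J\le(1+L)v^\alpha$. Also, $-\log[\rho(\xi)+\delta]\ge v/2$. By Lemma 3,

$$\min\{1/4,\|\ell-\lambda\|_R\}\le KR^2(1+L)\frac{\log\xi}{v^{1-\alpha}}=\frac{KR^2(1+L)}{s'}.$$

Let $s'$ increase to $s$. Q.E.D.

**Proof of Theorem 2:** Let $D_n$ be the supremum distance between $C$ and the empirical distribution function of the pairs $(F_1(Y_{j1}),F_2(Y_{j2}))$. Apply Hoeffding's inequality on the grid $\{1/n,\dots,1\}^2$. Since distribution functions are monotone and $C$ is 1-Lipschitz in each argument,

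$$P\big[D_n>(2\log n/n)^{1/2}+2/n\big]\le2n^{-2}.$$

Moreover, $|r_{jt}-F_t(Y_{jt})|\le D_n$, so $\sup|C_n-C|\le3D_n$. For $n$ exceeding an absolute constant, it follows that with probability at least $1-2n^{-2}$,

$$\sup|C_n-C|\le\delta_n,\qquad \sup|F_{nt}-F_t|\le\delta_n\quad(t=1,2). \tag{A.4}$$

Suppose that (A.4) holds. Because $Q\ge0$, we have $|Q_n-Q|\le\delta_n$ on $\mathcal B$. The ratio $(Q_n+\delta_n)/(Q+\delta_n)$ then lies in $[1/2,2]$. Consequently,

$$|J_n(\ell)-J^{\delta_n}(\ell)|\le\log4\quad\text{for all }\ell\in\mathcal L.$$

By Lemma 1, $J_n(\lambda)\le L(\log n)^\alpha+3$. Together with (3.3), this proves (a).

For $\ell\in\mathcal C_n$, apply Lemma 3 with $\delta=\delta_n$ and $\bar J\le L(\log n)^\alpha+6$. If $\rho(\xi)\le1/n$, then $-\log[\rho(\xi)+\delta_n]\ge(\log n)/4$ for large $n$. This proves (b). Q.E.D.

**Proof of Corollary 1:** The first assertion is Theorem 2 with $\xi=\xi_n$.

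For the second, let $I\subset[-R-1,R+1]$ be an interval with $0<|I|\le1$ and $P(\nu_1\in I)\le\delta_n$. Iterate (A.1), taking $q$ to be the conditional probability of a translate of $I$. Since $\alpha<1$, every translate of $I$ that meets $[0,1]$ has probability at most $n^{-1/3+o(1)}$, uniformly over $\mathcal M$. At most $2/|I|$ such translates cover $[0,1]$ up to a null set, and $[0,1]$ has probability $1/2$. Hence $|I|\le n^{-1/3+o(1)}$.

On the event (A.4), it follows that $|\lambda[F_{nt}(y)]-\Lambda_t(y)|\le n^{-1/3+o(1)}$ whenever $|\Lambda_t(y)|\le R$. This is $o(\Delta_n)$. Now apply the first assertion with $R+1$ in place of $R$. Q.E.D.

### A.2 Two Observationally Equivalent Models

The construction uses a family of distributions that is closed both under translations and under a nonlinear change of scale. For $z$ in the open complex unit disc $\mathbb D$ and real $x$, define

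$$m_z(x)=x+2\,\mathrm{Arg}(1+ze^{-ix}).$$

Then

$$e^{im_z(x)}=\frac{e^{ix}+z}{1+\bar ze^{ix}},\qquad m_z'(x)=\frac{1-|z|^2}{(1+ze^{-ix})(1+\bar ze^{ix})}>0. \tag{A.5}$$

The map $m_z$ is an increasing homeomorphism of $\mathbb R$ with inverse $m_{-z}$, and $|m_z(x)-x|\le\pi|z|$.

Let $D(z)=\operatorname{artanh}|z|$ be hyperbolic distance from the origin. Let $\omega$ be the measure on $\mathbb D$ with density $(1-|z|^2)^{-2}$. Möbius automorphisms of $\mathbb D$ preserve hyperbolic distance and $\omega$. Under $\omega$, the density of $D$ is proportional to $\sinh(2D)$.

Fix $0<\theta\le1/8$. In this part and the next, put $b=\tanh\theta$ and $H=m_b$. Define $\Gamma(u,z)=(u',z')$ by

$$\zeta=e^{iu}z,\qquad u'=u-2\,\mathrm{Arg}(1+b\zeta),\qquad e^{iu'}z'=\frac{\zeta+b}{1+b\zeta}.$$

Substitution in (A.5) shows that

$$H[u+m_z(x)]=u'+m_{z'}(x) \tag{A.6}$$

modulo $2\pi$. Both sides are continuous in $b$ and agree at $b=0$, so (A.6) holds exactly.

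In the coordinates $(u,\zeta)$, the measure $du\,\omega(dz)$ is $du\,\omega(d\zeta)$. In these coordinates, $\Gamma$ is a $\zeta$-dependent shift of $u$ followed by an automorphism of the disc. It is therefore a bijection that preserves this measure. The automorphism moves the origin through hyperbolic distance $\theta$. By the triangle inequality and the definition of $u'$,

$$|D(z')-D(z)|\le\theta,\qquad |u'-u|\le\pi\theta. \tag{A.7}$$

For $x\ge0$, let $V(x)=x^{1/(1-\alpha)}$ if $\alpha<1$, and let $V(x)=e^x-1$ if $\alpha=1$. The function $V$ is increasing and convex, with $V(0)=0$ and $V(x)\ge x-1$. For a constant $K_\alpha$ depending only on $\alpha$,

$$V(x+2)-V(x)\le K_\alpha[1+V(x)]^\alpha. \tag{A.8}$$

Let $(U,Z)$ have density

$$p(u,z)\propto\exp\{-|u|-V[D(z)/\theta]\}$$

with respect to $du\,\omega(dz)$, and put $(U',Z')=\Gamma(U,Z)$. Let $e_1,e_2,\dots$ be independent standard normal variables that are independent of $(U,Z)$. Define $Y_t$ by the first equation below. The second follows from (A.6).

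$$Y_t=U+m_Z(e_t),\qquad H(Y_t)=U'+m_{Z'}(e_t). \tag{A.9}$$

These are two models of the form (2.1) for the same data, with types $Z$ and $Z'$. Both satisfy A1, and their errors in all periods are conditionally independent and identically distributed.

The variable $U$ is Laplace and independent of $Z$. Also, $|m_Z(e_1)-e_1|\le\pi$ and $1/2\le H'\le2$. The following facts therefore hold uniformly in $\theta$:

- The quartiles of $Y_1$ and $H(Y_1)$ are bounded.
- Their densities are bounded away from zero on bounded sets.
- The density of $Y_1$ is at most $1/2$, so its interquartile range is at least 1.

Let $M$ be an absolute constant that exceeds both interquartile ranges by at least 1. Imposing (2.2) changes the origin and divides all components by a number no larger than $M$. It is therefore enough to verify A2 for shifts $|a|\le M$ in the units of (A.9). After normalization, $\rho(\xi)\le E\rho_W(\xi)$, where

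$$\rho_z(\xi)=M\int_{|\tau|>\xi/M}|h_z(\tau)|^2\,d\tau$$

and $h_z$ is the characteristic function of $m_z(e_1)$.

**Lemma 4:** *For all $z\in\mathbb D$ and $\xi>0$,*

$$\rho_z(\xi)\le Ke^{2D(z)}\exp\{-\xi e^{-2D(z)}/(2M)\}.$$

*Proof:* Write $m=m_{-z}$. The density of $m_z(e_1)$ is $f=(2\pi)^{-1/2}e^{-m^2/2}m'$, and

$$m(x)=x-i\,\mathrm{Log}(1-ze^{-ix})+i\,\mathrm{Log}(1-\bar ze^{ix}).$$

Replace the real variable $x$ by $x+iy$, where $|y|\le(1-|z|)/4$. The argument of each logarithm changes by at most $(1-|z|)/2$. This is at most half its original modulus, and its real part remains positive. Thus $m$ is analytic on this strip, with

$$|m(x+iy)-m(x)|\le\tfrac14+2\log2<2,\qquad |m'(x+iy)|\le4m'(x).$$

It follows that $|f(x+iy)|\le Ke^{-m(x)^2/4}m'(x)$. The right-hand side vanishes at infinity, and its integral is an absolute constant. Shifting the contour in the Fourier integral gives

$$|h_z(\tau)|\le Ke^{-|\tau|(1-|z|)/4}.$$

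Square, integrate, and use $1-|z|\ge e^{-2D(z)}$. Q.E.D.

Fix $\gamma\in(0,1)$, and put $\kappa=(1-\gamma)/4$. For either model in (A.9), with type $W$, define

$$A_\xi=\{D(W)>\kappa\log\xi\},\qquad V_\xi=V\Big(\frac{\kappa\log\xi}{16\theta}\Big).$$

**Lemma 5:** *There are absolute constants $\theta_0\in(0,1/8]$ and $c_1>0$, constants $L_0$ and $K_1$ depending only on $\alpha$, and a constant $\xi_1$ depending only on $\alpha$ and $\gamma$, such that the following hold for $\theta\le\theta_0$.*

*(a) In each model, for $|a|\le M$ and $v\ge1$, the log density ratio in A2 exceeds $L_0v^\alpha$ with probability at most $e^{-v}/2$.*

*(b) In each model, for $\xi\ge\xi_1$,*

$$P(A_\xi)\le K_1e^{-4V_\xi},\qquad E[\rho_W(\xi)1_{A_\xi^c}]\le\tfrac14e^{-\xi^\gamma},\qquad E[\rho_W(\xi)1_{A_\xi}]\le\tfrac14e^{-V_\xi}.$$

*(c) The two normalized scales differ by at least $c_1\theta$ somewhere in $[1/4,3/4]$.*

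*Proof:* The variable $S=D(Z)/\theta$ has density proportional to $e^{-V(x)}\sinh(2\theta x)/(2\theta)$. Since $x\le\sinh(2\theta x)/(2\theta)\le xe^{x/4}$,

$$Ee^{V(S)/2}\le\frac{\int_0^\infty xe^{x/4-V(x)/2}\,dx}{\int_0^\infty xe^{-V(x)}\,dx}=:K_1<\infty. \tag{A.10}$$

(a) In the first model, the log ratio is at most $M$. In the second, $(U',Z')$ has density $p\circ\Gamma^{-1}$. The log ratio is therefore $\log[p(U,Z)/p(\tilde U,\tilde Z)]$, where $(\tilde U,\tilde Z)=\Gamma^{-1}(U'+a,Z')$. Two applications of (A.7) give

$$|\tilde U-U|\le M+1,\qquad |D(\tilde Z)-D(Z)|\le2\theta.$$

By (A.8), the log ratio is at most $M+1+K_\alpha[1+V(S)]^\alpha$. By (A.10) and Markov's inequality, $V(S)>2v+2\log(2K_1)$ with probability at most $e^{-v}/2$. This proves (a).

(b) On $A_\xi^c$, Lemma 4 gives

$$\rho_W(\xi)\le K\xi^{2\kappa}\exp\{-\xi^{1-2\kappa}/(2M)\}.$$

Since $1-2\kappa>\gamma$, the second inequality holds for large $\xi$.

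In both models, $D(W)\le\theta(S+1)$. If $\kappa\log\xi\ge1$, the event $A_\xi$ therefore implies $S>\kappa\log\xi/(2\theta)$. Convexity gives $V(8x)\ge8V(x)$, so the first inequality follows from (A.10).

Finally, $Ee^{4D(W)}\le Ee^{(S+1)/2}\le eK_1$. By Lemma 4 and the Cauchy–Schwarz inequality,

$$E[\rho_W(\xi)1_{A_\xi}]\le KK_1e^{-2V_\xi}.$$

Because $V_\xi\ge V(\tfrac12\kappa\log\xi)$, this is at most $e^{-V_\xi}/4$ for large $\xi$, uniformly in $\theta$.

(c) Let $x_0<x_1$ be the lower and upper quartiles of $Y_1$. At the rank of a point $x\in[x_0,x_1]$, the difference between the normalized scales is

$$\frac{H(x)-H(x_0)}{H(x_1)-H(x_0)}-\frac{x-x_0}{x_1-x_0}.$$

Its absolute value is at least $1/M$ times the distance between $H(x)$ and the chord of $H$ over $[x_0,x_1]$. Uniformly in $x$,

$$H(x)=x-2\theta\sin x+O(\theta^2).$$

On any interval of length at least 1, the supremum distance from $\sin x$ to the affine functions exceeds a positive absolute constant, by periodicity and compactness. This proves (c) for small enough $\theta_0$. Q.E.D.

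### A.3 Lower Bounds

**Proof of Theorem 1(b) and (c):** Normalize the two models in (A.9). They generate the same data for every $T$. By Lemma 5, they satisfy A2 with $L=L_0$, their scales differ by at least $c_1\theta$, and

$$\rho(\xi)\le\tfrac14e^{-\xi^\gamma}+\tfrac14e^{-V_\xi}\qquad(\xi\ge\xi_1).$$

If $\alpha<1$, take $\gamma=1/2$. Both smoothness indices are then at least $\kappa/(16\theta)=1/(128\theta)$. The choice $\theta=\min(\theta_0,1/128)/s_0$ proves (b).

If $\alpha=1$, take $\theta=\min(\theta_0,\kappa/16)$. Then $V_\xi\ge\xi-1$, which proves (c). Q.E.D.

**Proof of Theorem 3:** Let $L\ge L_0$ and $\xi_0\ge\xi_1$. The sequence $\Delta_n$ is nonincreasing. Choose $0<c_0\le\kappa/16$ so that $\theta=c_0\Delta_n\le\theta_0$ for all large $n$. For $\xi_0\le\xi\le\xi_n$, monotonicity of $\Psi(\xi)^{1-\alpha}/\log\xi$ gives

$$V_\xi\ge\Big(\frac{\log\xi}{\Delta_n}\Big)^{1/(1-\alpha)}\ge\Psi(\xi). \tag{A.11}$$

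In particular, $V_{\xi_n}\ge\log n$.

Modify each model in (A.9) by conditioning on its own event $A_{\xi_n}^c$. By Lemma 5(b), the discarded probability is at most $K_1n^{-4}$. The densities of $Y_1$ and $H(Y_1)$ are bounded below on bounded sets, so their quantile functions on $[1/4,3/4]$ change by $O(n^{-4})$. For large $n$, the interquartile ranges remain below $M$. Since $\Delta_n\ge1/\log n$, the normalized scales still differ by at least $c_1\theta/2$.

The conditioning events depend only on the types. They therefore preserve the conditional distribution of the errors and the conditional density of the permanent component. For large $n$, conditioning at most doubles the expectation of a nonnegative variable. Thus Lemma 5(a) gives A2.

For $\xi_0\le\xi\le\xi_n$, Lemma 5(b) and (A.11) give

$$\rho(\xi)\le\tfrac12e^{-\xi^\gamma}+\tfrac12e^{-V_\xi}\le e^{-\Psi(\xi)}.$$

For $\xi>\xi_n$, the event $A_\xi$ has been removed, so $\rho(\xi)\le\tfrac12e^{-\xi^\gamma}\le e^{-\Psi(\xi)}$. Both modified models therefore belong to $\mathcal M$.

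Before modification, the two models gave the same distribution to the entire sequence $(Y_1,Y_2,\dots)$. After modification, the total variation distance between the distributions of $n$ such sequences is at most $2K_1n^{-3}$. No estimate can be within less than $c_1\theta/4$ of both scales throughout $[1/4,3/4]$. Hence, under at least one of the models,

$$P\big(\|\tilde\lambda-\lambda\|_1\ge c_0c_1\Delta_n/4\big)\ge\tfrac12-K_1n^{-3}.$$

Q.E.D.
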